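\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}

\title{Near-Optimal Quantum Algorithms for Convolution Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kerenidis, Landman and Prakash gave a quantum algorithm for a convolution layer whose input and kernels are stored in QRAM. It takes time $\Ot(NM/\epsilon)$ at best to return all $N$ output pixels with error $\epsilon$, where $M$ is the largest product of the norms of a patch and a kernel. Later quantum algorithms for approximate matrix multiplication have the same worst-case cost. We improve this bound polynomially, with the same memory and no preprocessing. For $n$ output positions and $m$ kernels of area $b$, no taller or wider than the output, the time drops to $\Ot(N+NM/(\epsilon\sqrt b))$. Once $M/\epsilon$ exceeds a fixed polynomial in the size of the output, we gain a further factor $\min(n/b,m)^{1/2-\gamma}$, for any fixed $\gamma>0$. A lower bound shows that the exponent $1/2$ is best possible, and that for large kernels our time is optimal up to logarithms at every precision. The main tool is a version of the recent solution of the unitary synthesis problem whose lookup tables have polynomial size and can be computed in polynomial time.
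\end{abstract}

\section{Introduction}

Convolutional neural networks (CNN) spend most of their time computing inner products between patches of an input and a family of kernels. A quantum computer can estimate one such inner product in time linear in the inverse precision and polylogarithmic in the dimension. This was applied to feedforward networks in \cite{AHKZ} and to CNNs by Kerenidis, Landman and Prakash \cite{KLP}. Their quantum convolution layer returns a classical tensor, so it can be followed by any non linearity, pooling or further layer. Each pixel that it returns costs at least one amplitude estimation, of length $M/\epsilon$.

Later work on quantum convolutions \cite{Cas} and on coherent multilayer networks \cite{Rat} returns a quantum state or a sample, which is a different task. For a classical output, the closest results concern matrix multiplication with entrywise error. Shao \cite{Shao} estimates the $N$ entries separately. Apers, Cornelissen and Wang \cite{ACW} replace $NM$ by the sum of the entries of $|A||F|$, the product of the entrywise absolute values of the factors, after reading the whole input. This helps for sparse factors, but it equals $NM$ for sign matrices. To our knowledge $\Ot(NM/\epsilon)$ is still the best worst-case time that is polylogarithmic in the inner dimension. Classical sketching with fast matrix multiplication \cite{Sar,ACW} can be faster at moderate precision, but it reads the input and uses sketches of length $M^2/\epsilon^2$.

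Jordan's gradient algorithm \cite{Jor,GAW} is known to estimate many expectation values with fewer \emph{queries} than separate estimations \cite{vA,Hug,CHJ,ACGN}. The difficulty is the running time. Every query is accompanied by a random linear combination of all the observables, whose coefficients are held in quantum registers, and applying this operator directly costs as much as was saved. In this work we remove this overhead for convolution layers.

\section{Main results}

Consider $m$ kernels of spatial size $H\times W$ and an output $Y=X*K$ of size $H'\times W'\times m$. Put
\begin{equation}\label{params}
n=H'W',\qquad N=nm,\qquad b=\min(H,H')\min(W,W'),\qquad G=\min(n/b,\,m).
\end{equation}
Thus $b$ is the area of a kernel, unless the kernel is taller or wider than the output. We assume $\epsilon\le M$, since otherwise $0$ is a valid estimate of $Y$. The notation $\Ot$ hides factors polylogarithmic in the sizes of $X$ and $K$, in $M/\epsilon$ and in the inverse failure probability. These factors may depend on the constant $\gamma$ below. The formal version of our main result is Theorem~\ref{thm:layer}.

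\begin{result}[Quantum Convolution Layer]\label{r1}
For every $\gamma\in(0,1/2)$ there is a constant $c$ with the following property. Given $X$ and $K$ in QRAM and any $g\in[1,G]$, a quantum algorithm returns a classical tensor $\overline Y$ with $\norm{\overline Y-Y}_\infty\le\epsilon$ in time
\begin{equation}\label{maintime}
\Ot\left(Ng^{c}+\frac{NM}{\epsilon\,\sqrt b\;g^{1/2-\gamma}}\right).
\end{equation}
\end{result}

Any $1$-Lipschitz non linearity $f$ can then be applied classically, with the same error. Three choices of $g$ are of interest. Write $\lambda=M/(\epsilon\sqrt b)$.
\begin{itemize}
\item With $g=1$ the time is $\Ot(N+N\lambda)$. Larger kernels make each pixel cheaper, and for $b\ge M^2/\epsilon^2$ the layer costs no more than writing its output.
\item If $\lambda\ge1$, the choice $g=\min(G,\lambda^{1/(c+1)})$ improves on $NM/\epsilon$ by the factor $\sqrt b\,g^{1/2-\gamma}$. This is a polynomial gain even for $1\times1$ or $3\times3$ kernels.
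\item If $\lambda\ge G^{c+1}$, this choice is $g=G$. In particular, $1\times1$ kernels give the product of an $n\times D$ and a $D\times n$ matrix in time $\Ot(n^{3/2+\gamma}M/\epsilon)$ when $M/\epsilon\ge n^{c+1}$, in place of $\Ot(n^2M/\epsilon)$.
\end{itemize}

The next result, proved as Theorem~\ref{thm:lower}, shows how much room is left.

\begin{result}[Optimality]\label{r2}
For every shape of the layer and $\epsilon\le M/(30\sqrt{bG})$, the quantum query complexity, in the worst case over the number of input channels, is
$\widetilde\Theta\big(NM/(\epsilon\sqrt{bG})\big)$.
Classical algorithms need $\Omega\big(NM^2/(\epsilon^2bG)\big)$ queries.
\end{result}

The time (\ref{maintime}) is therefore optimal up to a factor $\Ot(G^\gamma)$ for every shape when $\lambda\ge G^{c+1}$. In the regime emphasized in \cite{KLP}, the sides of the kernels are a constant fraction of those of the input. Then $G=O(1)$, and the time complexity of the layer is $\widetilde\Theta(N+m\sqrt n\,M/\epsilon)$ at every precision.

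The algorithm of \cite{KLP} can also save time by returning only the large pixels. Our method has such a variant too (Theorem~\ref{thm:sparse}).

\begin{result}[Large Pixels Only]\label{r3}
Let $\theta\ge4\epsilon$, and cover each output channel by tiles of area $\Theta(\min(b,M^2/\epsilon^2))$. If $k$ tiles contain a pixel with $f(Y_j)\ge\theta/2$, then all pixels with $f(Y_j)\ge\theta$ can be found, with their values up to $\epsilon$, in time $\Ot(\sqrt{N(k+1)}\,M/\epsilon)$.
\end{result}

To compare, let $f$ take values in $[0,C]$ and let $\Sigma=\sum_jf(Y_j)$. Result~1 of \cite{KLP} draws $\Ot(1/\eta^2)$ pixels with probabilities proportional to their values, so it finds those above $\theta=\eta^2\Sigma$.\footnote{The threshold is printed there as $\eta$. It has to be read as a threshold on normalized amplitudes, since otherwise $N$ pixels could be returned in time polylogarithmic in $N$. In this comparison we identify $\Sigma$ with its estimate.} Its running time is
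\[
\Ot\left(\frac{M}{\epsilon\eta^2}\sqrt{\frac{CN}{\Sigma}}\right)
=\Ot\left(\frac{M\sqrt N}{\epsilon\eta}\sqrt{\frac C\theta}\right).
\]
We have $k\le2/\eta^2$, and $\theta\le C$ if any pixel reaches the threshold, so Result~\ref{r3} is never slower. The factor $\sqrt{C/\theta}$ could be removed by Grover search alone. The new saving is that a whole tile costs as much as one pixel.

Section~\ref{sec:cnn} describes the layer and Section~\ref{sec:prelim} the quantum tools. Section~\ref{sec:forward} gives the algorithms and Section~\ref{sec:lower} the lower bounds. The synthesis theorem, which is needed only for $g>1$, is proved in the Appendix.

\section{Classical Convolution Layer}\label{sec:cnn}

\subsection{Convolution Product}
We write $[k]=\{0,\dots,k-1\}$. The input is $X\in\R^{(H'+H-1)\times(W'+W-1)\times D}$ and the kernels form $K\in\R^{H\times W\times D\times m}$. For $p\in[H']\times[W']$ and $q\in[m]$,
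\[
Y_{p,q}=\sum_{s\in[H]\times[W]}\ \sum_{d\in[D]}X_{p+s,d}\,K_{s,d,q}=\langle A_p,F_q\rangle ,
\]
where $A_p$ is the vectorized patch of $X$ at position $p$ and $F_q$ is the vectorized kernel $q$. Let $\alpha=\max_p\norm{A_p}$, $\beta=\max_q\norm{F_q}$ and $M=\alpha\beta$, as in \cite{KLP}.

\subsection{Tiles}
Let $u\le\min(H,H')$ and $v\le\min(W,W')$ be powers of two, and put $a=uv$ and $\mathcal T=[u]\times[v]$. A \emph{tile} is a set $p+\mathcal T$ of output positions. We cover the output positions by $t=\lceil H'/u\rceil\lceil W'/v\rceil$ tiles, letting the last ones overlap their neighbours. Then $n/a\le t\le4n/a$.

\section{Quantum Preliminaries}\label{sec:prelim}

We use the input model of \cite{KLP}. Each $A_p$ and $F_q$ is stored in the binary tree of \cite{KP}, whose cells hold the entries and partial sums of their squares, with polylogarithmically many bits. A \emph{query} reads a cell in superposition. This gives the norms, and the maps $\ket p\ket0\mapsto\ket p\ket{A_p}$ and $\ket q\ket0\mapsto\ket q\ket{F_q}$ to inverse polynomial accuracy, in time $\Ot(1)$. \emph{Time} counts queries, one- and two-qubit gates and classical operations. We assume no random access to quantum data. The values $\alpha,\beta$ are found in time $\Ot(\sqrt n+\sqrt m)$ by maximum finding \cite{DH}.

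For matrices, $\norm\cdot$ is the operator norm, and a \emph{contraction} has norm at most $1$. A circuit \emph{block-encodes} a matrix or a vector if it is the top left block of the unitary of the circuit. We use four known results.

\begin{theorem}[Phase and amplitude estimation \cite{BHMT}]\label{thm:ae}
Measuring $J^{-1/2}\sum_{l\in[J]}e^{\mathrm ily}\ket l$ in the Fourier basis gives $y$ modulo $2\pi$ within $2\pi/J$, with probability at least $8/\pi^2$. If a circuit accepts with probability $p$, then $O(J)$ uses of it and its inverse estimate $p$ within $2\pi\sqrt p/J+\pi^2/J^2$, with the same probability. An expected $O(1/\sqrt p)$ uses produce its output conditioned on acceptance.
\end{theorem}

\begin{theorem}[Robust Hamiltonian simulation, scalar case \cite{LC,GSLW}]\label{thm:phase}
For $\tau>0$ and $\delta\in(0,1/2)$ there is a circuit $\mathcal C$ with $O(\tau+\log(1/\delta))$ controlled calls to a unitary $U$ and its inverse, and a number of other gates per call linear in the width of $U$, such that for $\phi\in[-1,1]$,
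\[
|\bra0U\ket0-\phi|\le\delta/(2\tau)\quad\Longrightarrow\quad|\bra0\mathcal C\ket0-e^{\mathrm i\tau\phi}|\le\delta .
\]
\end{theorem}

\begin{theorem}[Parallel lookup \cite{Beals}]\label{thm:lookup}
Consider a table of $P$ words $x_0,\dots,x_{P-1}$ of $w$ qubits each, and $P$ pairs of registers $\ket{i}\ket y$. The map $\ket i\ket y\mapsto\ket i\ket{y\oplus x_i}$ can be applied to all $P$ pairs with a total of $P\cdot\mathrm{poly}(w,\log P)$ gates.
\end{theorem}

\begin{theorem}[Matrix Rademacher series \cite{Tropp}]\label{thm:tropp}
If $g\times g$ matrices $B_l$ satisfy $\norm{\sum B_lB_l^*}\le\sigma^2$ and $\norm{\sum B_l^*B_l}\le\sigma^2$, then for independent uniform signs, $\Pr[\norm{\sum\pm B_l}\ge x]\le2g\,e^{-x^2/(2\sigma^2)}$.
\end{theorem}

Finally, we need to apply a dense matrix quickly once a table has been computed for it.

\begin{definition}
A \emph{step} is a unitary matrix that becomes block diagonal, with blocks of order at most $2$, after a permutation of its rows and a permutation of its columns. A \emph{program} of length $T$ and order $S$ is a sequence of $T$ steps of order $S$, with a list of distinct input coordinates and a list of distinct output coordinates. It \emph{encodes} the corresponding submatrix of the product of its steps.
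\end{definition}

A program is described by a table of $O(ST)$ words, holding the permutations, their inverses and the Euler angles and phases of the blocks. We may pad $S$ to a power of two and pair up the blocks of order $1$. A permutation $\pi$ is applied by looking up $\pi(i)$ and then erasing $i$ with a lookup of $\pi^{-1}$. The blocks are applied by looking up their angles, rotating the last qubit and erasing the angles. The encoded matrix is thus block-encoded within $\delta$ by $O(T)$ lookups and $T\,\mathrm{polylog}(ST/\delta)$ gates. This circuit depends only on $S$, $T$ and $\delta$, and it never modifies the table.

\begin{theorem}[Synthesis from polynomial tables]\label{thm:synth}
Fix $\gamma\in(0,1/2)$. Given a $d\times d$ contraction $Z$ and $\delta\in(0,1/2)$, a deterministic classical algorithm outputs a program of length $O(d^\gamma+\log^2(1/\delta))$ and order $d^{O(1)}\cdot O(\log(1/\delta))$ that encodes a matrix within $\delta$ of $Z/4$. Its time is polynomial in the bit length of $Z$ and in $\log(1/\delta)$.
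\end{theorem}

Rosenthal's synthesis algorithm \cite{Ros} takes time about $\sqrt d$, which would exactly cancel the gain we are after. OpenAI \cite{OAI} achieved polylogarithmic time with no bound on the table better than quasi-polynomial in $d$, and \cite{LQ} computes individual oracle values in time polynomial in $d$. We have to write down the entire table. The proof of Theorem~\ref{thm:synth} builds on the dimension reduction of \cite{OAI}.

\section{Forward Pass}\label{sec:forward}

\begin{theorem}[Quantum Convolution Layer]\label{thm:layer}
For every $\gamma\in(0,1/2)$ there is a constant $c$ such that the following holds. Given $X,K$ in QRAM, $0<\epsilon\le M$, $\Delta>0$ and $g\in[1,G]$, a quantum algorithm running in time (\ref{maintime}) outputs $\overline Y$ such that $\norm{\overline Y-Y}_\infty\le\epsilon$ with probability at least $1-\Delta$. If only queries are counted, $\Ot(NM/(\epsilon\sqrt{bG}))$ suffice.
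\end{theorem}

Round $g$ down to a power of two. A \emph{batch} consists of $g$ tiles and $g$ kernels, and has $ag^2$ pixels. Algorithm~\ref{alg} reads all of them as the gradient of a linear function. This readout, and the bound on the norm of a random combination of observables, follow van Apeldoorn, Cornelissen, Gily\'en and Nannicini \cite{ACGN}. The query bound could also be derived from their theorem and Lemma~\ref{lem:shift}. Steps 2 and 3 give the time bound.

\begin{algorithm}[ht]
\caption{One batch of a convolution layer}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $g$ tiles and $g$ kernels, precision $\epsilon$.
\ENSURE An estimate of the vector $y$ of their pixels divided by $8M$.
\STATE {\bf Step 1: Superposition.} Prepare the uniform superposition over a grid of vectors $z$, with one coordinate per pixel and $J=\Theta(M/\epsilon)$ values per coordinate.
\STATE {\bf Step 2: Table.} Compute reversibly the Fourier blocks $Z_\chi$ of $z$, and the table of a program for their direct sum. Let $P$ be the number of words of the table.
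\STATE {\bf Step 3: Parallel phases.} Run $P$ processors in lockstep on this table. Each applies the phase $e^{\mathrm iJ\langle z,y\rangle/P}$.
\STATE {\bf Step 4: Readout.} Undo Step 2 and measure each coordinate of $z$ in the Fourier basis.
\STATE Repeat $O(\log(N/\Delta))$ times and take coordinatewise medians.
\end{algorithmic}
\end{algorithm}

\subsection{Single Batch}

\subsubsection{Pixels as overlaps with shifts}
As in classical FFT convolution \cite{MHL}, we first pass to a cyclic convolution. Let $\mathbb G=\Z_{2u}\times\Z_{2v}$, and let $S^r$ be the shift $\ket s\mapsto\ket{s+r}$ on a register indexed by $\mathbb G$, tensored with the identity on the other registers.

\begin{lemma}\label{lem:shift}
There are vectors $x_p$ and $k_q$ of norm at most $1$, one for each tile $p+\mathcal T$ and one for each kernel $q$, such that
\[
\langle x_p,S^rk_q\rangle=\frac{Y_{p+r,q}}{8M}\qquad\text{for all }r\in\mathcal T .
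\]
They can be block-encoded in time $\Ot(1)$, controlled on $p$ and $q$.
\end{lemma}

\begin{proof}
Let $x(s,d)=X_{p+s,d}$ for $s\in[H+u-1]\times[W+v-1]$, and $x(s,d)=0$ elsewhere. Since $u\le H$ and $v\le W$, this window is the union of the patches at the four corners of the tile. So $x$ is the sum of four translated patches, in each of which the pixels of the earlier ones are set to zero. Each summand, divided by $\alpha$, is block-encoded by a state preparation, a rotation by the norm of the patch over $\alpha$, index arithmetic and a flag. Their average is $x/(4\alpha)$.

Extend $K$ by zero. For $h\in\Z^2$ write $h'=(uh_1,vh_2)$, and for $s\in[2u]\times[2v]$ define
\[
x_p(s,h,d)=\frac{x(h'+s,d)}{8\alpha},\qquad
k_q(s,h,d)=\begin{cases}K_{h'+s,d,q}/\beta&\text{if }s\in\mathcal T,\\0&\text{otherwise.}\end{cases}
\]
Each position has exactly four representations $h'+s$. Hence $x_p$ is the image of $x/(4\alpha)$ under an isometry made of two Hadamard gates and index arithmetic. Exactly one representation has $s\in\mathcal T$, so $k_q$ is a reindexing of $F_q/\beta$. For $r,s\in\mathcal T$ the sum $s+r$ does not wrap around in $\mathbb G$. Therefore $\langle x_p,S^rk_q\rangle=(8M)^{-1}\sum_{s\in\mathcal T,h,d}x(h'+s+r,d)K_{h'+s,d,q}=Y_{p+r,q}/(8M)$.
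\end{proof}

Number the tiles and kernels of the batch by $i,j\in[g]$, and let $y_{ijr}=\langle x_i,S^rk_j\rangle\in[-\frac18,\frac18]$. For a real vector $z=(z_{ijr})$ put
\[
\mathbf x=\frac1{\sqrt g}\sum_i\ket i\otimes x_i,\qquad
\mathbf k=\frac1{\sqrt g}\sum_j\ket j\otimes k_j,\qquad
O_z=\sum_{i,j,r}z_{ijr}\ket i\bra j\otimes S^r .
\]
Then $\langle\mathbf x,O_z\mathbf k\rangle=\langle z,y\rangle/g$. The quantum Fourier transform over $\mathbb G$ diagonalizes all the shifts. It turns $O_z$ into $\bigoplus_\chi Z_\chi\otimes I$, where $\chi$ runs over the $4a$ characters of $\mathbb G$ and $Z_\chi$ is the $g\times g$ matrix
\[
(Z_\chi)_{ij}=\sum_{r\in\mathcal T}z_{ijr}\,\chi(r).
\]

\subsubsection{Norm of the Fourier blocks}
Let $J$ be the smallest power of two with $J\ge16\pi M/\epsilon$. In Step 1 each coordinate of $z$ ranges over the values $(l-\frac{J-1}2)/J$ with $l\in[J]$. Let $\Lambda=\sqrt{2ga\ln(10^5ga)}$, and call $z$ \emph{good} if $\norm{Z_\chi}\le\Lambda/2$ for all $\chi$.

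The coordinates of a uniform $z$ are independent, symmetric and at most $1/2$ in modulus. Conditioned on their moduli, $Z_\chi$ is a Rademacher series with coefficients $|z_{ijr}|\chi(r)\ket i\bra j$, for which $\sigma^2=ga/4$ is admissible. By Theorem~\ref{thm:tropp} and a union bound,
\begin{equation}\label{bad}
\Pr[z\text{ is not good}]\le4a\cdot2g\,e^{-\Lambda^2/(2ga)}<10^{-4}.
\end{equation}

\subsubsection{Computing the table}
Step 2 computes all the $Z_\chi$ by $g^2$ fast Fourier transforms, with $\Ot(ag^2)$ gates. It then runs the algorithm of Theorem~\ref{thm:synth} on each $Z_\chi/\Lambda$, as a reversible circuit of fixed size $\Ot(g^{O(1)})$. Placed side by side, the $4a$ programs form a single program of length $\Ot(g^\gamma)$. For good $z$ it encodes $\bigoplus_\chi Z_\chi/(4\Lambda)$ to inverse polynomial accuracy. For other $z$ the content of the table is irrelevant. The number $P$ of words and the cost of Step 2 are both $\Ot(ag^{c'})$, for a constant $c'$ that depends on $\gamma$.

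Compose the block-encoding of $\mathbf k$, the Fourier transform, the program, the inverse Fourier transform and the inverse block-encoding of $\mathbf x$. This gives a circuit $U_z$ with $\Ot(1)$ queries and $\Ot(g^\gamma)$ gates and lookups such that, for good $z$,
\begin{equation}\label{amp}
\Big|\bra0U_z\ket0-\frac{\langle z,y\rangle}{4g\Lambda}\Big|\le\delta' .
\end{equation}
Here $\delta'$ collects all synthesis and rounding errors, and the costs are polylogarithmic in $1/\delta'$.

\subsubsection{Parallel phases}
We want the phase $e^{\mathrm iJ\langle z,y\rangle}$, which by (\ref{amp}) is a simulation for time $\tau_0=4g\Lambda J$. The table is entangled with $z$, so it cannot be put in the QRAM, and an isolated lookup costs about $P$ gates. However, phases add up, so the simulation can be divided among processors, as in parallel amplitude estimation \cite{OWY}.

Each of the $P$ processors has its own workspace and runs the circuit of Theorem~\ref{thm:phase} for $U_z$ with $\tau=\tau_0/P$. All processors execute the same gates in the same order. Their lookups are therefore simultaneous, and Theorem~\ref{thm:lookup} serves each round of lookups with $\Ot(P)$ gates. Step 3 takes time
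\begin{equation}\label{step3}
\Ot\big(P\,(1+\tau_0/P)\,g^\gamma\big)=\Ot\big(ag^{c'+\gamma}+g^{3/2+\gamma}\sqrt a\,M/\epsilon\big).
\end{equation}
Choose $\delta$ and $\delta'$ so that $P\sqrt{2\delta}\le0.02$ and $\delta'\le\delta/(2\tau_0)$. Inverse polynomials in $NM/\epsilon$ suffice, because $P$ is polylogarithmic in $1/\delta'$. For a fixed basis state $z$ the table is a classical string, and the processors act independently. If $z$ is good, each ends within distance $\sqrt{2\delta}$ of $e^{\mathrm iJ\langle z,y\rangle/P}\ket0$. Together they end within $0.02$ of $e^{\mathrm iJ\langle z,y\rangle}\ket0$.

\subsubsection{Readout}
Step 3 changes neither $z$ nor the table, so Step 2 can be undone exactly. By (\ref{bad}), the resulting state is within $0.02+2\sqrt{10^{-4}}=0.04$ of the uniform superposition with phases $e^{\mathrm iJ\langle z,y\rangle}$ and clean workspaces. Up to a global phase, this is
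\[
\bigotimes_{i,j,r}\ \frac1{\sqrt J}\sum_{l\in[J]}e^{\mathrm il\,y_{ijr}}\ket l .
\]
By Theorem~\ref{thm:ae}, each $y_{ijr}$ is obtained within $2\pi/J\le\epsilon/(8M)$ with probability at least $8/\pi^2-0.04>3/4$. After taking medians and multiplying by $8M$, all pixels of the batch are within $\epsilon$, except with probability $\Delta/N$.

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Take $u,v$ as large as possible, so that $b/4<a\le b$. Then $g\le G\le\min(t,m)$, and the output is covered by $\lceil t/g\rceil\lceil m/g\rceil\le\min(N,16N/(ag^2))$ batches. They all succeed with probability at least $1-\Delta$. Steps 1 and 4 add $\Ot(ag^2)$ to the cost of Steps 2 and 3. Multiplying (\ref{step3}) by the number of batches gives (\ref{maintime}) with $c=c'$.

For the query bound take $g=\Theta(G)$ and a single processor with $\tau=\tau_0$. Lookups in the table are not queries, so a batch makes $\Ot(\tau_0)=\Ot(g^{3/2}\sqrt a\,M/\epsilon)$ queries. The total is $\Ot(NM/(\epsilon\sqrt{ag}))$.
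\end{proof}

For $g=1$ each $Z_\chi$ is a number and the program is a single step. This case does not use the Appendix.

\subsection{Non Linearity, Pooling and QRAM Update}
A $1$-Lipschitz function and maximum or average pooling do not increase the $\ell_\infty$ error. They are applied to $\overline Y$ in time $\Ot(N)$. For the next layer it is enough to store the resulting tensor and the three-dimensional prefix sums of its squares, which also takes time $\Ot(N)$. Indeed a node in the tree of a patch is a sum over a constant number of boxes, so a constant number of prefix sums determine it.

\subsection{Retrieving Only the Large Pixels}
Choose $u,v$ so that $a=\Theta(\min(b,M^2/\epsilon^2))$. A \emph{pair} consists of a tile and a kernel. There are $N'=tm\le\min(N,4N/a)$ pairs.

\begin{theorem}\label{thm:sparse}
Let $f$ be $1$-Lipschitz and computable in time $\Ot(1)$, and let $\theta\ge4\epsilon$. Let $k$ be the unknown number of pairs that contain a pixel with $f(Y_j)\ge\theta/2$. With probability at least $1-\Delta$, a quantum algorithm stops in time $\Ot(\sqrt{N(k+1)}\,M/\epsilon)$ and lists every pixel with $f(Y_j)\ge\theta$, no pixel with $f(Y_j)<\theta/2$, and the listed values within $\epsilon$.
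\end{theorem}

\begin{proof}
With $g=1$ and deferred measurements, Algorithm~\ref{alg} evaluates a pair in time $\Ot(a+\sqrt aM/\epsilon)=\Ot(\sqrt aM/\epsilon)$, with failure probability at most $1/(10N)$. Accept the pair if some estimate satisfies $f(\overline Y_j)\ge3\theta/4$. A pair that contains a pixel with $f(Y_j)\ge\theta$ is accepted with probability at least $0.9$. The sum $w$ of the acceptance probabilities of all pairs is at most $k+1$.

Apply this test to a uniformly random pair, so that it accepts with probability $w/N'$. By Theorem~\ref{thm:ae}, $\Ot(\sqrt{N'})$ tests give $\tilde w$ with $|\tilde w-w|\le(w+1)/20$. If $\tilde w<1/2$, then $w<0.9$ and the empty list is correct. Otherwise $w>0.4$ and $w/2\le\tilde w\le2w$. We then draw $O(\tilde w\log(N/\Delta))$ accepted pairs by amplitude amplification, with an expected $O(\sqrt{N'/w})$ tests each. Each required pair has probability at least $0.9/w$ in each draw, so all of them appear with high probability. Evaluate the drawn pairs again and list the pixels with $f(\overline Y_j)\ge3\theta/4$. In total there are $\Ot(\sqrt{N'(k+1)})$ evaluations, which gives the claimed time.
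\end{proof}

\section{Lower Bounds}\label{sec:lower}

Here $M$ is a promised upper bound on $\alpha\beta$. Together with Theorem~\ref{thm:layer}, the next theorem gives Result~\ref{r2}.

\begin{theorem}\label{thm:lower}
Fix $H,W,H',W',m$ and $\epsilon\le M/(30\sqrt{bG})$. For sufficiently large $D$, every quantum algorithm that outputs $Y$ within $\epsilon$ in $\ell_\infty$ norm with probability $2/3$ makes $\Omega(NM/(\epsilon\sqrt{bG}))$ queries. Every classical one makes $\Omega(NM^2/(\epsilon^2bG))$ queries.
\end{theorem}

\begin{proof}
For each integer $h\ge1$ we construct inputs with $\alpha\beta\le h\sqrt{bG}$ that contain at least $Nh/4$ free signs. The signs are partitioned into sets of size $h$, and the sum of each set is a pixel of $Y$. Entries that are not specified are zero.

\emph{Case $G=m$.} Take $m$ groups of $h$ channels. Let $X$ have free signs in all these channels at the positions $[H']\times[W']$. Let kernel $q$ be $1$ at offset $(0,0)$ in the channels of group $q$. Then $Y_{p,q}$ is the sum of the signs at position $p$ in group $q$. A patch meets at most $b$ nonzero positions, so $\alpha^2\le bmh$, while $\beta^2=h$.

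\emph{Case $G=n/b$.} Let $u_0=\min(H,H')$ and $v_0=\min(W,W')$. Take the grid of $t_0=\lfloor H'/u_0\rfloor\lfloor W'/v_0\rfloor$ disjoint $u_0\times v_0$ rectangles of output positions, so that $n/4\le bt_0\le n$. Give each rectangle its own group of $h$ channels. For the rectangle with corner $p$, set $X=1$ in its group at position $p+o$, where $o=(u_0-1,v_0-1)$. Either there is one marked row or the marked rows are $H$ apart, and likewise for columns. So a patch contains at most one marked position, and $\alpha^2\le h$. Let each kernel have free signs in all these channels at the offsets $[u_0]\times[v_0]$. Then $\beta^2=bt_0h\le nh$. For $r\in[u_0]\times[v_0]$, the pixel $Y_{p+r,q}$ is the sum of the signs of kernel $q$ at offset $o-r$ in the group of $p$.

In both cases the sums of squares do not depend on the signs. Each memory cell thus depends on at most one sign, and a query is simulated by $O(1)$ queries to the signs. By rescaling $X$, only the ratio $M/\epsilon$ matters.

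For the quantum bound, scale so that $\epsilon=1/4$ and take $h=\lfloor M/\sqrt{bG}\rfloor$. Rounding the output gives all the sums exactly, hence the parity of all the signs. This requires $\Omega(Nh)$ queries \cite{BBCMW}.

For the classical bound, take $h=\lfloor M^2/(100\epsilon^2bG)\rfloor\ge9$ and scale so that $\epsilon=\sqrt h/10$. Then $h\sqrt{bG}\le M$. Choose the signs uniformly. If fewer than half of them are read, some set has more than $h/2$ unread signs. Given the transcript, its sum is within $\epsilon$ of the answer with probability at most $(\epsilon+1)/\sqrt{h/2}<2/3$. So $\Omega(Nh)$ queries are needed.
\end{proof}

The quantum bound also applies to computing $f(Y)$ for the ReLU, capped at $C\ge M$ or not, because $Y=f(X*K)-f(X*(-K))$.

\section{Conclusions}

The pixels of a convolution layer do not need separate amplitude estimations. We have determined the query complexity of the layer whenever it exceeds a constant multiple of the output size, and its time complexity for large kernels. For all other shapes the time is within $\Ot(G^\gamma)$ of optimal at inverse polynomial precision.

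Two gaps remain. First, the constant $c(\gamma)$ is very large, so the gain from $g>1$ is only asymptotic, and our time does not match the lower bound when $G$ is large and the precision is moderate. Smaller tables in Theorem~\ref{thm:synth} would narrow this gap. Second, we have no matching lower bound for Theorem~\ref{thm:sparse} when $k$ is small.

\appendix
\section{Appendix: Algorithm and Proof for Synthesis from Polynomial Tables}

We prove Theorem~\ref{thm:synth}. The notation of this section is independent of the rest of the paper.

The construction of \cite{OAI} repeatedly replaces a unitary by a direct sum of slightly smaller ones. It attaches a phase to every removed coordinate, so each round multiplies the number of summands by a factor that grows with the dimension. We attach one phase to each of a constant number of \emph{groups} of coordinates, which makes this factor constant. The entries of the encoding maps then become matrices, and we implement them by a second recursive call. We also need to remove a constant fraction of the dimension in each round, where \cite{OAI} removes an inverse polylogarithmic fraction.

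\subsection{Operations on programs}

\begin{lemma}\label{lem:ops}
Suppose that $B_1,\dots,B_k$ are encoded by programs of length at most $T\ge1$ and total order $S$. The following matrices have programs that can be computed in polynomial time.
\begin{enumerate}
\item $B_1^*$, $\bigoplus_lB_l$, and their submatrices with rows and columns in any order: length $T$, order at most $S$. A zero row adds one to the order.
\item $B_k\cdots B_1$: the sum of the lengths, order at most $S$.
\item $\Phi\otimes I_w$, for a contraction $\Phi$ with at most $k$ rows and columns: length $O(k^2)$, order $2kw$.
\item $\sum_lp_lB_l$, for $p_l\ge0$ with $\sum p_l\le1$: length $T+O(k^2)$, order $O(S)$.
\item A matrix within $\zeta$ of $\nu B_1$, for constants $\nu>1$ and $\zeta>0$ with $\norm{\nu B_1}\le3/4$: length $O_{\nu,\zeta}(T)$, order $O(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adjoints and direct sums of steps are steps, and a new coordinate that is only an output gives a zero row. This proves (1). For (2), identify the outputs of one program with the inputs of the next and keep all other coordinates disjoint. For (3), dilate $\Phi$ to a unitary of order $2k$ and factor it into $O(k^2)$ two-level unitaries. Each of them, tensored with $I_w$, is a step. For (4), the sum equals $(\sqrt p^{\,T}\otimes I)(\bigoplus B_l)(\sqrt p\otimes I)$. Item (5) is uniform singular value amplification \cite{GSLW}. It uses the given unitary and its inverse $O(\nu\log(\nu/\zeta))$ times, together with one-qubit gates on an ancilla and NOT gates controlled on being an input or an output coordinate. These gates are steps.
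\end{proof}

Call a program \emph{rough} for $Z$ if it encodes a matrix $B$ with $\norm{2B-Z}\le1/3$. Iterative refinement shows that rough programs are enough.

\begin{lemma}\label{lem:refine}
Suppose we can compute rough programs of length $T$ and order $S$ for all contractions of a given size. With $k=O(\log(1/\delta))$ such computations and polynomial additional time, we obtain a program of length $T+O(k^2)$ and order $O(kS)$ that encodes $Z/4$ within $\delta$.
\end{lemma}

\begin{proof}
Let $Z_0=Z$. Compute a rough program for $Z_l$, find the matrix $B_l$ that it encodes by multiplying its steps, and put $Z_{l+1}=2(Z_l-2B_l)$. This matrix has norm at most $2/3$. Then $\sum_{l<k}2^{-l-1}B_l=(Z-2^{-k}Z_k)/4$, and Lemma~\ref{lem:ops}(4) applies.
\end{proof}

\subsection{Removing a constant fraction of the dimension}

The next lemma is a case of Lunin's theorem \cite{Lunin}. We prove it with the upper barrier of \cite{BSS} in order to have an algorithm.

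\begin{lemma}\label{lem:rows}
Let $U$ be unitary of order $d$ and $1\le s\le d/33$. In polynomial time one can permute the rows of $U$ so that its bottom right $s\times s$ block has norm at most $1/2$.
\end{lemma}

\begin{proof}
Let $v_1^*,\dots,v_d^*$ be the rows of the last $s$ columns, so that $\sum v_iv_i^*=I$. Put $\vartheta=4/(d-s)$ and $\psi_x(Q)=\tr(xI-Q)^{-1}$. We choose rows one at a time. Their sum $Q=\sum vv^*$ will satisfy $Q\prec xI$ and $\psi_x(Q)\le1/\vartheta$, starting from $Q=0$ and $x=s\vartheta$. With $R=((x+\vartheta)I-Q)^{-1}$, give $v$ the score
\[
v^*Rv+\frac{v^*R^2v}{\psi_x(Q)-\psi_{x+\vartheta}(Q)} .
\]
The denominator is at least $\vartheta\tr R^2$, so the scores of all rows add up to at most $2/\vartheta=(d-s)/2$. Some unused row therefore has score at most $1/2$. Choose any unused row of score at most $1$. Then $v^*Rv<1$, so $Q+vv^*\prec(x+\vartheta)I$, and the Sherman--Morrison formula gives
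\[
\psi_{x+\vartheta}(Q+vv^*)=\psi_{x+\vartheta}(Q)+\frac{v^*R^2v}{1-v^*Rv}\le\psi_x(Q).
\]
We can thus add $v$ and increase $x$ by $\vartheta$. After $s$ choices, $\norm Q\le2s\vartheta\le1/4$.
\end{proof}

The following lemma and its proof are the dimension reduction of \cite{OAI}, adapted to groups of $w$ coordinates.

\begin{lemma}\label{lem:round}
Let $U$ be unitary of order $jw$ with $33\le j\le\kappa^2$. Let $j'=\lfloor j/33\rfloor$ and $L\ge1$. There are contractions $\mathcal E,\mathcal R$ and a direct sum $\mathcal F$ of $(L+1)^{j'}$ unitaries of order $(j-j')w$ such that
\[
\norm{U-\mathcal R^*\mathcal F\mathcal E}\le5\cdot2^{-L}.
\]
Up to the order of its columns, each of $\mathcal E$ and $\mathcal R$ has the form $(\Phi\otimes I)\Gamma$. Here $\Phi$ is an isometry with $(L+1)^{j'}$ rows. The matrix $\Gamma$ is a contraction made of $w\times w$ blocks, with at most $\kappa^{2L+2}$ block rows, each of which vanishes outside at most $L$ known positions.
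\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rows}, after a row permutation that we absorb into $\mathcal R$,
\[
U=\begin{pmatrix}U_{00}&U_{01}\\U_{10}&U_{11}\end{pmatrix},\qquad U_{11}\text{ of order }j'w,\qquad\norm{U_{11}}\le1/2 .
\]
Let $z$ range over the $j'$-tuples of $(L+1)$-th roots of unity, and let $\Theta=\mathrm{diag}(z)\otimes I_w$. Define
\[
X=(I-U_{11}\Theta)^{-1}U_{10},\qquad F=U_{00}+U_{01}\Theta X,\qquad E=\begin{pmatrix}I\\\Theta X\end{pmatrix}.
\]
Then $UE=\binom FX$. Comparing Gram matrices gives $I+X^*X=F^*F+X^*X$, so $F$ is unitary. Put $R=UEF^*=\binom I{X'}$, where $X'=XF^*$. The lower block of $U^*R=EF^*$ reads $U_{01}^*+U_{11}^*X'=\Theta X'$. Hence the lower blocks of $E$ and $R$ both have the form $\sum_{l\ge0}V^lQ$, with
\[
(V,Q)=(\Theta U_{11},\,\Theta U_{10})\ \text{ for }E,\qquad
(V,Q)=(\Theta^*U_{11}^*,\,\Theta^*U_{01}^*)\ \text{ for }R .
\]
In both cases $\norm V\le1/2$ and $QQ^*=I-VV^*$. Let $E_L$ and $R_L$ keep only the terms with $l<L$. Each truncation has error at most $2^{1-L}$, so $\norm{UE_L-R_LF}\le4\cdot2^{-L}$.

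The upper block $I$ and the terms $V^lQ$ are homogeneous of the distinct degrees $0,1,\dots,L$, in $z$ for $E$ and in $\bar z$ for $R$. Averaging over $z$ cancels the cross terms, and what remains telescopes:
\begin{equation}\label{gram}
\E_z[E_LE_L^*]=I\oplus\E_z\sum_{l<L}V^l(I-VV^*)V^{*l}=I\oplus\E_z[I-V^LV^{*L}].
\end{equation}
This matrix lies between $(1-4^{-L})I$ and $I$, and the same holds for $R_L$. Therefore
\[
\mathcal E=(L+1)^{-j'/2}\sum_z\ket z\otimes E_L(z)^*,\qquad
\mathcal R=(L+1)^{-j'/2}\sum_z\ket z\otimes R_L(z)^*
\]
are contractions. With $\mathcal F=\bigoplus_zF(z)$ we have
\[
U-\mathcal R^*\mathcal F\mathcal E=U\big(I-\E_z[E_LE_L^*]\big)+\E_z\big[(UE_L-R_LF)E_L^*\big].
\]
By (\ref{gram}) and the Cauchy--Schwarz inequality, its norm is at most $4^{-L}+4\cdot2^{-L}$.

Finally, expand $E_L(z)=\sum_\mu\mu(z)C_\mu$ in the monomials $\mu$ of degree at most $L$. They are orthonormal functions of $z$, and there are at most $(j'+1)^L\le\kappa^{2L}$ of them. So $\mathcal E=(\Phi\otimes I)\Gamma$, where $\Phi$ is an isometry and $\Gamma=\sum_\mu\ket\mu\otimes C_\mu^*$ is a contraction with at most $\kappa^{2L+2}$ block rows. For $\mu=1$ we have $C_\mu^*=(I\ \ 0)$. Every other term begins with the factor $\Theta$, so its $i$-th lower block row is divisible by $z_i$. For $\mu\ne1$, the nonzero block columns of $C_\mu^*$ thus correspond to variables that occur in $\mu$, and there are at most $L$ of these. The same argument in $\bar z$ applies to $\mathcal R$.
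\end{proof}

\subsection{Factoring the encoding maps}

\begin{lemma}\label{lem:factor}
Let $\kappa\ge2$ be an integer and $\Gamma$ be as in Lemma~\ref{lem:round}. There is a product $\Gamma'$ of $2L+2$ direct sums of $\kappa w\times w$ contractions such that $\Gamma$ is a sum of $L$ matrices, each obtained from $\Gamma'$ by selecting distinct rows and adding zero rows.
\end{lemma}

\begin{proof}
Pad $\Gamma$ to $\kappa^{2L+2}$ block rows, and let $\Gamma'$ be the direct sum of its block columns. The $l$-th summand keeps the $l$-th known position of each block row of $\Gamma$, if there is one. A block row with only one position kept is a block row of $\Gamma'$.

Each block column is a contraction, so it remains to write a $\kappa^hw\times w$ contraction as a product of $h$ direct sums of $\kappa w\times w$ contractions. We use a tree of QR factorizations, as in \cite{DGHL}. For $h>1$, cut the matrix into $\kappa$ pieces of $\kappa^{h-1}w$ rows, and write each piece as $Q_iR_i$ with $Q_i$ an isometry and $R_i$ of order $w$. The matrix equals $\bigoplus Q_i$ times the stack of the $R_i$. This stack is $\kappa w\times w$ and has the same norm as the matrix. Now apply induction to the $Q_i$.
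\end{proof}

\subsection{The recursion}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
By Lemma~\ref{lem:refine} it suffices to compute rough programs of length $O(d^\gamma)$ and polynomial order in polynomial time. We use two integer constants $\rho\ge6$ and $\kappa\ge33\rho$, fixed below in this order. Let $T(d)$ bound the length of our rough programs for contractions with at most $d$ rows and columns. For $d<\kappa^2$ we encode $Z/2$ by Lemma~\ref{lem:ops}(3). Assume now that $d\ge\kappa^2$.

\paragraph{Step 1: Reduction.}
Dilate $Z$ to a unitary of order $2d$, and pad it with an identity to a unitary $U$ of order $\kappa^2w\le3d$. Apply Lemma~\ref{lem:round} to $U$, then to every summand of $\mathcal F$, and so on until at most $\kappa^2/\rho$ groups remain. Each round removes at least a fraction $1/66$ of the groups, so the number of rounds is $r\le r_0=\lceil66\ln\rho\rceil$. Choose $L$ with $5r_02^{-L}\le1/12$. Both $r_0$ and $L$ depend only on $\rho$. All factors are contractions, so the errors add up and
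\[
\norm{U-\mathcal R^*\mathcal F\mathcal E}\le1/12 .
\]
Now $\mathcal F$ is a direct sum of unitaries of order at most $3d/\rho$. Each of $\mathcal E$ and $\mathcal R$ is a product of $r$ direct sums of the maps of Lemma~\ref{lem:round}.

\paragraph{Step 2: The encoding maps.}
Factor these maps by Lemma~\ref{lem:factor}. The factors are direct sums of contractions with $\kappa w\le3d/\kappa$ rows. By recursion and Lemma~\ref{lem:refine}, encode a quarter of each such contraction within $\zeta$. Items (1)--(4) of Lemma~\ref{lem:ops} then give a program that encodes $\mathcal E/\nu$ within $r(2L+2)\zeta$, where $\nu=(L\,4^{2L+2})^r$. Choose $\zeta$ so that $\nu r(2L+2)\zeta\le1/100$, and amplify by $\nu/2$ with error $1/200$. The result encodes a matrix $\mathcal E'$ with $\norm{2\mathcal E'-\mathcal E}\le1/50$.

The numbers $r$, $L$, $\nu$ and $1/\zeta$ are bounded in terms of $\rho$ alone, and direct sums do not increase the length. The length of this program is therefore at most
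\[
O_\rho(1)\,T(3d/\kappa)+O_{\rho,\kappa}(1).
\]
The isometries $\Phi$ contribute only to the second term. We obtain $\mathcal R'$ in the same way.

\paragraph{Step 3: Assembly.}
By recursion and Lemma~\ref{lem:refine}, encode $\mathcal F'$ with $\norm{4\mathcal F'-\mathcal F}\le1/50$, in length $T(3d/\rho)+O(1)$. Then
\[
\norm{16\,\mathcal R'^*\mathcal F'\mathcal E'-U}\le(1.02^3-1)+1/12<1/6 .
\]
In particular $\norm{8\,\mathcal R'^*\mathcal F'\mathcal E'}<3/4$. Amplify this product by $8$ with error $1/20$, and keep the submatrix $B$ that corresponds to $Z$. Then $\norm{2B-Z}\le1/6+1/10<1/3$, so the program is rough for $Z$.

\paragraph{Length.}
The last amplification has absolute constants as parameters. Hence
\[
T(d)\le c_0\,T(3d/\rho)+c_1(\rho)\,T(3d/\kappa)+c_2(\rho,\kappa),
\]
where $c_0$ is absolute. Choose $\rho$ with $c_0(3/\rho)^\gamma\le1/3$, and then $\kappa$ with $c_1(\rho)(3/\kappa)^\gamma\le1/3$. Induction gives $T(d)=O(d^\gamma)$.

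\paragraph{Order and classical time.}
Once $\rho$ and $\kappa$ are fixed, every direct sum above has a bounded number of summands. One call thus makes a bounded number of recursive calls, on matrices of size at most $d/2$. By Lemma~\ref{lem:ops} the order satisfies $S(d)=O(S(d/2)+d)$, so it is polynomial in $d$. The total number of calls is polynomial for the same reason.

Apart from recursion, a call multiplies out a bounded number of programs and performs a bounded number of matrix operations. These are square roots for the dilation, row selections, products, inversions of matrices $I-U_{11}\Theta$ with condition number at most $3$, and QR factorizations. All tolerances inside the recursion are constants and the final inequality in Step 3 is strict, so inverse polynomial accuracy is enough. The scores in Lemma~\ref{lem:rows} have inverse polynomial denominators and are needed only within $1/4$. A QR factorization needs only a small residual and a nearly isometric first factor. Inputs to recursive calls are rounded to $O(\log d)$ bits per entry and scaled slightly so that they remain contractions. Blocks of steps are stored by their angles, so steps are exactly unitary. Each call therefore takes polynomial time. Only the final application of Lemma~\ref{lem:refine} needs $O(\log(d/\delta))$ bits, which completes the proof.
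\end{proof}

\end{document}
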